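\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ans}{\mathit{Ans}}
\newcommand{\Unf}{\mathit{Unf}}
\newcommand{\Ann}{\mathit{Ann}}
\newcommand{\QA}{\mathcal{QA}}
\newcommand{\false}{\mathtt{false}}

\title{Safe Rule Replacement in CHR: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unfolding performs at compile time a step that a program would otherwise
perform at run time. Gabbrielli, Meo and Tacchella defined this operation for
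Constraint Handling Rules (CHR). They proved that a rule which meets their
safety conditions can be replaced by its unfoldings without changing the
qualified answers of any goal. Their setting is the theoretical operational
semantics, with propagation histories and with Clark's theory of equality.

This paper gives a short, self-contained proof of that theorem under the same
hypotheses. It rests on two observations: unfolding a rule amounts to firing
another rule in its body, and firings on disjoint atoms commute. The first
observation also yields the correctness of adding an unfolded rule and, for
normally terminating and normally confluent programs, the correctness of weak
safe replacement.
\end{abstract}

\section{Introduction}

A transformation system derives an efficient program from a clear one by small
steps, each of which keeps the meaning intact \cite{BD77}. Unfolding, which
expands a call by using the definition of the called procedure, has been one
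such step in logic programming since the work of Tamaki and Sato \cite{TS84}.

CHR \cite{Fru98,Fru09} is a committed-choice language whose guarded rules
rewrite multisets of constraints. Deleting a CHR rule after it has been
unfolded may lose answers, for three reasons. The unfolded rule may test a
guard too early. An atom of the original body may be needed, together with
atoms from elsewhere, by a rule with several heads. Finally, a rule which does
not match the body at compile time may match it once more constraints are
known. Gabbrielli, Meo and Tacchella \cite{GMT08} gave conditions, called
\emph{safe rule replacement}, which exclude these situations. Their main result
\cite[Theorem~5.7]{GMT08} is that, under these conditions, replacing a rule by
all its unfoldings preserves the qualified answers.

Their proof uses two simulation results, one for each direction
\cite[Propositions~4.8 and~5.6]{GMT08}. Each computes the configurations of two
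derivations, with their counters and token stores, and distinguishes cases
according to the kind of rule and the point of failure. The two results are
combined through an intermediate program. At the decisive point it is assumed,
without loss of generality, that the rule used for unfolding fires immediately
after the rule being replaced.

In this paper we prove the same theorem more directly. We write the effect of
a firing as a single formula. The body of an unfolded rule turns out to be
given by the same formula, applied to the original body, so one short identity
(Lemma~\ref{lem:fusion}) replaces both simulation results. It needs no counters
and no case distinction. The reordering of firings is justified by a
commutation property (Lemma~\ref{lem:commute}), and one induction concludes the
proof. This induction is borrowed from the theory of stubborn and persistent
sets \cite{Val91,God96}. We take the definitions from \cite{GMT08}, but we use
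none of its results. Propagation rules, local token stores, the unfolding of a
rule with itself and failed or non-terminating computations are all allowed.

Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:sem} presents
the semantics. Section~\ref{sec:unf} treats the unfolding rule, and
Section~\ref{sec:safe} proves the main theorem. Section~\ref{sec:weak} derives
two by-products, and Section~\ref{sec:concl} discusses related work.

\section{Preliminaries}\label{sec:prel}

Constraints are either \emph{built-in} or user-defined; we call the latter
\emph{atoms}. Built-in constraints are interpreted by a first-order theory $CT$
in which, as in \cite{GMT08}, equality obeys the Clark Equality Theory. In
particular, function symbols are injective. A conjunction $C$ of built-in
constraints, read up to the order of its conjuncts, \emph{entails} $\phi$ if
$CT\models C\rightarrow\phi$. It is \emph{satisfiable} if it does not entail
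$\false$. We write $Fv(\phi)$ for the free variables of $\phi$, and
$\exists_{-V}\phi$ for its existential closure over the variables outside $V$.

An \emph{identified atom} $h\#i$ is an atom $h$ with an integer identifier $i$.
For a sequence $M$ of identified atoms, $id(M)$ is the sequence of its
identifiers. Identifiers are ignored inside formulas. If two sequences of atoms
$M$ and $H$ have the same predicate symbols position by position, then $M=H$ is
the conjunction of the equations between corresponding arguments. Whenever we
write $M=H$, this agreement is required.

\subsection{CHR syntax}

A \emph{token} $\ell@i_1,\ldots,i_k$ consists of a rule label and a sequence of
identifiers. Tokens prevent a propagation rule from firing twice on the same
atoms \cite{Abd97,DSGH04}.

\begin{definition}[Annotated rule \cite{GMT08}]
An \emph{annotated rule} $r$ has the form
\[
\ell_r\,@\,H_r^{+}\setminus H_r^{-}\ \Leftrightarrow\ D_r\mid A_r,C_r\,;\,T_r .
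\]
Here $\ell_r$ is a label, which other rules may share. The \emph{head}
$H_r=(H_r^+,H_r^-)$ is a non-empty sequence of atoms. The \emph{guard} $D_r$
and $C_r$ are conjunctions of built-in constraints, $A_r$ is a finite set of
atoms with distinct identifiers, and $T_r$ is a finite set of tokens. If
$H_r^-$ is empty, $r$ is a \emph{propagation} rule. An \emph{annotated program}
is a finite set of annotated rules.
\end{definition}

An ordinary CHR program $P$ has distinct labels and has neither identifiers nor
tokens. Its annotated version $\Ann(P)$ numbers the atoms of each body and takes
every $T_r$ empty. Rules and programs are annotated unless we say otherwise.

Variables and identifiers are together called \emph{names}. A \emph{copy} of a
rule is obtained by renaming its names injectively; labels are not renamed. We
use the same letter for a rule and for the copy at hand.

\section{CHR operational semantics}\label{sec:sem}

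We first describe computations in which the body of a rule enters the store all
at once. Afterwards we check that they give the usual qualified answers.
Throughout, $V$ is a fixed finite set of variables, those of the goal.

A \emph{state} $\sigma=\la S,C,T\ra$ consists of a finite set $S$ of atoms with
distinct identifiers, a conjunction $C$ of built-in constraints (the
\emph{store}) and a finite set $T$ of tokens. It is \emph{failed} if $C$ is not
satisfiable.

\begin{definition}[Firing]
A \emph{firing} $e=(r,M)$ consists of a copy $r$ of a rule and a sequence $M$
of distinct identified atoms with the predicate symbols of $H_r$. We say that
$e$ \emph{matches} the atoms of $M$, and we write $M^-$ for the set of those
that correspond to $H_r^-$. Let
\[
\gamma(r,M)\;=\;\exists_{Fv(H_r)}\,(M=H_r\wedge D_r),
\qquad t_e\;=\;\ell_r@id(M),
\]
and let $\pi_e$ be $\{t_e\}$ if $r$ is a propagation rule and $\emptyset$
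otherwise. The firing is \emph{enabled} in $\sigma=\la S,C,T\ra$ if the copy
$r$ has no name in common with $\sigma$ or $V$, and
\[
\text{(E1) } M\subseteq S,\qquad
\text{(E2) } C \text{ entails } \gamma(r,M),\qquad
\text{(E3) } t_e\notin T.
\]
It then leads to the state
\begin{equation}\label{eq:fire}
\sigma e\;=\;\big\la\,(S\setminus M^-)\cup A_r,\;\;
C\wedge (M=H_r)\wedge C_r,\;\; T\cup T_r\cup\pi_e\,\big\ra .
\end{equation}
\end{definition}

Although the guard is not added to the store,
\begin{equation}\label{eq:guard}
\text{if $(r,M)$ is enabled in $\la S,C,T\ra$, then $C\wedge(M=H_r)$ entails $D_r$.}
\end{equation}
Indeed, take a valuation satisfying $C\wedge(M=H_r)$ in a model of $CT$. By
(E2), we can reassign the variables of $H_r$ so that $M=H_r\wedge D_r$ holds.
These variables do not occur in $M$, so by injectivity the equation $M=H_r$
determines their values. Hence the reassignment changes nothing.

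A \emph{run} of $P$ from $\sigma$ is a sequence $w$ of firings of rules of $P$,
each enabled in the state produced by its predecessors, whose copies share no
name with one another or with $\sigma$. If $w$ is finite, $\sigma w$ denotes its
last state. A state is \emph{final} for $P$ if it is failed or enables no firing
of a rule of $P$. We let runs continue after a failure. This is harmless, since
stores only grow and all later states are failed too.

The \emph{answer} of $\la S,C,T\ra$ is $\false$ if the state is failed, and
$\exists_{-V}(S\wedge C)$ otherwise. Answers are compared up to renaming of
bound variables, order of atoms and $CT$-equivalence of stores. We define
\[
\Ans_P(\sigma)=\{\text{the answer of }\sigma w\mid
w\text{ is a finite run of $P$ from $\sigma$ and $\sigma w$ is final for }P\}.
\]
Renaming the copies in a run affects neither its length nor its answer. We may
therefore assume that they avoid any given finite set of names, and we do so
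tacitly. For instance, $\Ans_P(\sigma e)\subseteq\Ans_P(\sigma)$ whenever $e$
is a firing of a rule of $P$ enabled in $\sigma$.

A token is \emph{live} in $\la S,C,T\ra$ if all its identifiers occur in $S$,
and \emph{dead} otherwise. We write $\sigma\simeq\sigma'$ if the two states have
the same atoms, equivalent stores and the same live tokens. Such states enable
the same firings, since (E3) is only asked of a live token. Moreover
$\sigma e\simeq\sigma'e$, since new atoms have new identifiers and cannot revive
a dead token. Thus the two states have the same runs, and
\begin{equation}\label{eq:equiv}
\sigma\simeq\sigma'\quad\text{implies}\quad\Ans_P(\sigma)=\Ans_P(\sigma').
\end{equation}

The following is the first of our two lemmas.

\begin{lemma}[Commutation]\label{lem:commute}
Let $w$ be a finite run from $\sigma$, and let $f$ be a firing enabled in
$\sigma$ whose copy shares no name with the copies in $w$. If no firing of $w$
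matches an atom matched by $f$, then $fw$ and $wf$ are runs from $\sigma$ and
$\sigma fw=\sigma wf$.
\end{lemma}

\begin{proof}
By induction on $w$ it suffices to consider a single firing $w=e$. The firing
$e$ removes only atoms that it matches, and it strengthens the store. The tokens
it adds mention only new identifiers or those of atoms that it matches. Hence
(E1)--(E3) for $f$ still hold in $\sigma e$. Symmetrically, $e$ is enabled in
$\sigma f$. By \eqref{eq:fire}, both orders remove the same atoms of $\sigma$
and add the same atoms, constraints and tokens.
\end{proof}

\subsection{The semantics $\omega_t$ and $\omega'_t$}

The theorem of \cite{GMT08} refers to a semantics $\omega'_t$ for annotated
programs. In our notation, its configurations are states together with a
multiset of \emph{pending} built-in constraints. An \textbf{Apply} step performs
an enabled firing as in \eqref{eq:fire}, except that $C_r$ is left pending. A
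\textbf{Solve} step conjoins a pending constraint to the store, which it may
rewrite into an equivalent one. The semantics $\omega_t$ for ordinary programs
\cite{DSGH04} leaves the atoms of the body pending as well, and has an
\textbf{Introduce} step which gives a pending atom an identifier and moves it to
$S$. Both semantics draw new identifiers from a counter. Any other supply of new
identifiers does equally well, since they are only compared for equality and do
not appear in answers.

A derivation for a goal $G$ starts with store $\mathtt{true}$, no tokens and $G$
pending, except that in $\omega'_t$ the atoms of $G$ are already identified and
in $S$. The \emph{qualified answers} of $G$ are the answers, with $V=Fv(G)$, of
the reachable configurations that are failed or admit no step. They form the set
$\QA_P(G)$ in $\omega_t$ and the set $\QA'_P(G)$ in $\omega'_t$.

Let $\sigma_G$ be the state which has the atoms of $G$, suitably identified, the
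built-in constraints of $G$ as its store, and no tokens.

\begin{proposition}\label{prop:qa}
Let $V=Fv(G)$. Then $\QA'_P(G)=\Ans_P(\sigma_G)$ for every annotated program
$P$, and $\QA_P(G)=\Ans_{\Ann(P)}(\sigma_G)$ for every ordinary program $P$.
\end{proposition}

\begin{proof}
Given a derivation, \emph{complete} each configuration by moving everything
pending into the state. A pending atom takes the identifier that it receives
later in the derivation, or a new one if it receives none. Solve and Introduce
steps leave the completion unchanged up to $\simeq$. The firing of an Apply step
is also enabled in the completion, as (E1)--(E3) survive the addition of atoms
and constraints, and it leads to the next completion. A failed configuration has
a failed completion. Any other configuration which admits no step has nothing
pending and is a final state. This proves the inclusions from left to right.

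Conversely, a run becomes a derivation if we process everything pending at the
start and after each Apply step, and stop if the store becomes unsatisfiable.
\end{proof}

\section{The unfolding rule}\label{sec:unf}

We recall \cite[Definition~4.1]{GMT08} in the present notation. As is understood
there, the two rules are renamed apart and the matching substitution acts on head
variables only. We write $clean(A,T)$ for the set of tokens of $T$ all of whose
identifiers occur in $A$.

\begin{definition}[Unfold]\label{def:unf}
Let $r$ and $v$ be copies, with no name in common, of two rules of $P$ (possibly
of the same rule). Let $f=(v,N)$ be a firing with $N\subseteq A_r$ and
$t_f\notin T_r$. Let $\theta$ be a substitution on $Fv(H_v)$ such that
$D_r\wedge C_r$ entails $N=H_v\theta$. Let $D'$ consist of the conjuncts $d$ of
$D_v$ for which $D_r\wedge C_r$ does not entail $d\theta$, and suppose that
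$D_r\wedge D'\theta$ is satisfiable. Then we say that $f$ \emph{unfolds} $r$. The
\emph{unfolded rule} $u$ has the label and the head of $r$, the guard
$D_u=D_r\wedge D'\theta$, and
\begin{equation}\label{eq:unf}
\begin{aligned}
A_u&=(A_r\setminus N^-)\cup A_v,\\
C_u&=C_r\wedge(N=H_v)\wedge C_v,\\
T_u&=clean(A_r\setminus N^-,T_r)\cup T_v\cup\pi_f .
\end{aligned}
\end{equation}
The set of all rules obtained from $r$ in this way, up to renaming, is
$\Unf_P(r)$.
\end{definition}

Apart from the deletion of dead tokens, \eqref{eq:unf} is formula
\eqref{eq:fire} for the firing $f$ in the ``state'' $\la A_r,C_r,T_r\ra$. This
is the reason for our second lemma.

\begin{lemma}[Fusion]\label{lem:fusion}
Let $f=(v,N)$ unfold $r$ into $u$, where $r$ and $v$ have no name in common with
$\sigma$ or $V$. Let $e=(r,M)$ and $g=(u,M)$. If $g$ is enabled in $\sigma$, then
$ef$ is a run from $\sigma$ and $\sigma g\simeq\sigma ef$.
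\end{lemma}

\begin{proof}
Let $\sigma=\la S,C,T\ra$. The rules $r$ and $u$ have the same label and head,
and $D_u$ entails $D_r$, so $e$ is enabled in $\sigma$.

Next we check that $f$ is enabled in $\sigma e$. Condition (E1) holds because
$N\subseteq A_r$. The store of $\sigma e$ contains $C_r$, and it entails
$D_r\wedge D'\theta$ by \eqref{eq:guard} applied to $g$. By the choice of
$\theta$ and $D'$ it therefore entails $(N=H_v\wedge D_v)\theta$, which gives
(E2). The token $t_f$ is not in $T_r$ by definition, and it is not in
$T\cup\pi_e$ because its identifiers do not occur in $\sigma$. This is (E3).

Finally, by \eqref{eq:fire} and \eqref{eq:unf}, the states $\sigma g$ and
$\sigma ef$ are identical except for the tokens deleted by $clean$. Each of these
mentions an identifier of $r$ that does not occur in $A_r\setminus N^-$. That
identifier does not occur in $S$ or $A_v$ either, so the token is dead.
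\end{proof}

It follows that unfolded rules create no new answers, as long as some rule still
fires whenever $r$ does.

\begin{proposition}\label{prop:sound}
Let $r\in P$ and $P\setminus\{r\}\subseteq Q\subseteq P\cup\Unf_P(r)$. Suppose
that $Q$ contains $r$, or a rule of $\Unf_P(r)$ whose guard is equivalent to
$D_r$. Then $P$ and $Q$ have the same final states, and
$\Ans_Q(\sigma)\subseteq\Ans_P(\sigma)$ for every state $\sigma$.
\end{proposition}

\begin{proof}
Whether a rule can fire depends only on its label, head and guard. So if $r$ can
fire, then some rule of $Q$ can. If an unfolding of $r$ can fire, then so can
$r$, whose guard is weaker. Hence the final states are the same.

For the inclusion we use induction on the length of a run of $Q$ from $\sigma$ to
a final state, with answer $a$. The empty run has just been dealt with. If the
run starts with $g$, then $a\in\Ans_P(\sigma g)$ by induction. This suffices when
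$g$ fires a rule of $P$. Otherwise the copy fired by $g$ is obtained by unfolding
from copies of rules of $P$, which we can choose to avoid the names of $\sigma$
and $V$. Lemma~\ref{lem:fusion} and \eqref{eq:equiv} then give
$\Ans_P(\sigma g)=\Ans_P(\sigma ef)\subseteq\Ans_P(\sigma)$.
\end{proof}

If $Q\supseteq P$, every run of $P$ is a run of $Q$, so the inclusion is an
equality. Thus adding unfolded rules always preserves qualified answers, which is
\cite[Proposition~4.9]{GMT08}.

\section{Safe rule replacement}\label{sec:safe}

To delete $r$ we need to know that every use of its body at run time has been
foreseen by an unfolding. Let $v$ be a copy of a rule with no name in common with
$r$. We say that $v$ \emph{may fire} on a sequence of atoms $N$ if there is a
built-in constraint $C'$, sharing no variable with $v$, such that $D_r\wedge C'$
is satisfiable and entails $\gamma(v,N)$.

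\begin{definition}[Safe rule replacement]\label{def:safe}
A rule $r\in P$ can be \emph{safely replaced} in $P$ if the following hold.
\begin{enumerate}
\item[(i)] For every copy $v$ of a rule of $P$ with no name in common with $r$:
\begin{enumerate}
\item[(a)] if $v$ may fire on a sequence $N$ of distinct atoms of $A_r$, and
$\ell_v@id(N)\notin T_r$, then $(v,N)$ unfolds $r$;
\item[(b)] there is no sequence on which $v$ may fire that consists, in some
order, of one or more distinct atoms of $A_r$ and one or more additional atoms.
\end{enumerate}
\item[(ii)] $\Unf_P(r)\neq\emptyset$.
\item[(iii)] $CT\models D_u\leftrightarrow D_r$ for every $u\in\Unf_P(r)$.
\end{enumerate}
\end{definition}

This is \cite[Definition~5.5]{GMT08}. Conditions (i) and (ii) spell out what is
written there as $U^{\#}_P(r)=\emptyset$ and $U^{+}_P(r)\neq\emptyset$. All three
conditions are invariant under renaming, so they hold for every copy of $r$.
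Under (iii), $D_r$ entails the constraint $D'\theta$ of Definition~\ref{def:unf}.
Hence $D'$ is empty, and every unfolding has exactly the guard of $r$.

\begin{theorem}[{\cite[Theorem~5.7]{GMT08}}]\label{thm:main}
Let $P$ be an annotated program, let $r$ be a rule that can be safely replaced in
$P$, and let $P'=(P\setminus\{r\})\cup\Unf_P(r)$. Then
$\Ans_P(\sigma)=\Ans_{P'}(\sigma)$ for every state $\sigma$. In particular,
$\QA'_P(G)=\QA'_{P'}(G)$ for every goal $G$.
\end{theorem}

\begin{proof}
The second claim follows from the first by Proposition~\ref{prop:qa}. By (ii),
(iii) and Proposition~\ref{prop:sound}, the two programs have the same final
states and $\Ans_{P'}(\sigma)\subseteq\Ans_P(\sigma)$.

For the converse, take a run of $P$ of length $n$ from $\sigma$ to a final state
with answer $a$. We show $a\in\Ans_{P'}(\sigma)$ by induction on $n$, for all
$\sigma$ at once. Cutting the run at its first failed state does not change $a$,
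so we assume that no state before the last is failed. If $n=0$, then $\sigma$ is
final for $P'$ too. Otherwise write the run as $ew$ and put $\tau=\sigma e$. If
$e$ fires a rule other than $r$, then
$a\in\Ans_{P'}(\tau)\subseteq\Ans_{P'}(\sigma)$ by induction.

So let $e=(r,M)$. Suppose that a firing $f$, whose copy avoids the names of
$\sigma$ and $V$, unfolds this copy of $r$ into $u$. Then $(u,M)$ is enabled in
$\sigma$, since $u$ has the label, head and guard of $r$. By
Lemma~\ref{lem:fusion} and \eqref{eq:equiv},
\begin{equation}\label{eq:key}
f\text{ is enabled in }\tau
\qquad\text{and}\qquad
\Ans_{P'}(\tau f)\subseteq\Ans_{P'}(\sigma).
\end{equation}
By induction it is therefore enough to find such an $f$, together with a run of
$P$ of length less than $n$ from $\tau f$ to a final state with answer $a$.

\smallskip\noindent
\emph{Case 1: some firing of $w$ matches an atom of $A_r$.}
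Write $w=w_1fw_2$, where $f=(v,N)$ is the first such firing. The store $C'$ of
$\tau w_1$ is satisfiable and shares no variable with $v$. It entails $D_r$ by
\eqref{eq:guard}, and $\gamma(v,N)$ by (E2). So $v$ may fire on $N$, and (i)(b)
gives $N\subseteq A_r$. The tokens of $\tau w_1$ include $T_r$, so
$t_f\notin T_r$ by (E3). By (i)(a), $f$ unfolds $r$. No firing of $w_1$ matches an
atom of $N$, so by \eqref{eq:key} and Lemma~\ref{lem:commute} we can move $f$ in
front of $w_1$. Thus $w_1w_2$ is a run of length $n-2$ from $\tau f$ to the final
state $\tau w$.

\smallskip\noindent
\emph{Case 2: no firing of $w$ matches an atom of $A_r$.}
By (ii), choose a firing $f$ that unfolds $r$, with entirely new names in its
copy. By \eqref{eq:key} and Lemma~\ref{lem:commute}, both $wf$ and $fw$ are runs
from $\tau$. The state $\tau w$ is final and yet enables $f$, so it is failed and
$a=\false$. Then $\tau fw=\tau wf$ is failed as well. Thus $w$ is a run of length
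$n-1$ from $\tau f$ to a final state with answer $a$.
\end{proof}

Repeated use of the theorem, together with Proposition~\ref{prop:qa}, gives the
statement for ordinary programs \cite[Corollary~5.9]{GMT08}.

\begin{corollary}
Let $P$ be an ordinary CHR program, let $P_0=\Ann(P)$, and let each of
$P_1,\ldots,P_k$ be obtained from its predecessor by a safe rule replacement.
Then $\QA_P(G)=\QA'_{P_k}(G)$ for every goal $G$.
\end{corollary}

\begin{remark}
The semantics of the journal version \cite{GMTW15} differs in four details:
$\gamma$ quantifies all the variables of the copy, a firing adds its guard to the
store, every firing records its token, and the answer $\false$ is discarded.
Theorem~\ref{thm:main} also holds under these conventions, with
Definition~\ref{def:safe} read using the new $\gamma$. The additional tokens are
dead, and the appeals to \eqref{eq:guard} become unnecessary because the guard is
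in the store. Lemma~\ref{lem:fusion} is needed only for empty $D'$, and there the
one new point is that the store of $\sigma ef$ has the extra conjunct $D_v$. The
store of $\sigma g$ entails $N=H_v$ and $(N=H_v\wedge D_v)\theta$. By injectivity
it entails $x=x\theta$ for all $x\in Fv(H_v)$, and hence it entails $D_v$ too.
\end{remark}

\section{Termination and weak safe rule replacement}\label{sec:weak}

Two further results of \cite{GMT08} follow from Section~\ref{sec:unf} alone. A
derivation of $\omega'_t$ is \emph{normal} if it uses Apply only when nothing is
pending. As in \cite{GMT08}, a failed configuration ends a derivation. A program
is \emph{normally terminating} if it has no infinite normal derivation. By the
translations in the proof of Proposition~\ref{prop:qa}, this means that it has no
infinite run free of failed states.

\begin{proposition}\label{prop:term}
Let $P$ and $Q$ be as in Proposition~\ref{prop:sound}. If $P$ is normally
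terminating, then so is $Q$.
\end{proposition}

\begin{proof}
In an infinite run of $Q$ free of failed states, expand each firing of an
unfolded rule by Lemma~\ref{lem:fusion}. Since equivalent states have the same
runs, this gives an infinite run of $P$. Each of its stores is entailed by a
store of the given run, so none of its states is failed.
\end{proof}

For safe replacement, \cite[Proposition~6.3]{GMT08} also states the converse. We
do not claim it, because anticipating a failure can remove all infinite runs.

\begin{example}
Let $a$ and $b$ be distinct constants, and let $P$ be the annotated version of
\[
r\,@\,p(X)\Leftrightarrow X=a,\,q\qquad
v\,@\,q\Leftrightarrow\false\qquad
s\,@\,t(Y)\Leftrightarrow Y=a\mid p(Z),\,t(Z).
\]
From $t(a)$, firing $s$ and $r$ alternately gives an infinite run without
failure. The rule $r$ can be safely replaced by
$p(X)\Leftrightarrow X=a,\false$. After this replacement, a run without failure
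can fire only $s$. It cannot do so on a newly created atom $t(Z)$, because a
satisfiable store in which $Z$ does not occur is consistent with $Z=b$. So the
new program is normally terminating, while $P$ is not.
\end{example}

A program is \emph{normally confluent} if any two normal derivations from one
configuration can be extended so that their last configurations are both failed,
or agree up to dead tokens, equivalence of stores, and renaming of identifiers and
of variables absent from the starting configuration. A finished derivation has no
proper extension, and every qualified answer comes from a normal derivation by the
proof of Proposition~\ref{prop:qa}. Hence in such a program each goal has at most
one qualified answer.

\begin{theorem}[{\cite[Theorem~7.4]{GMT08}}]
Let $P$ be a normally terminating and normally confluent annotated program. Let
$r\in P$ have an unfolding whose guard is equivalent to $D_r$, and let
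$P'=(P\setminus\{r\})\cup\Unf_P(r)$. Then $\QA'_P(G)=\QA'_{P'}(G)$ for every goal
$G$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:qa} and~\ref{prop:sound},
$\QA'_{P'}(G)\subseteq\QA'_P(G)$. The first set is not empty, by
Proposition~\ref{prop:term}, and the second has at most one element.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have derived the correctness of safe rule replacement from a fusion lemma and a
commutation lemma. Each safety condition has a clear task in the proof.
Condition~(i) makes the first use of the body of $r$ an unfolding, condition~(ii)
supplies an unfolding when the body is never used, and condition~(iii) lets the
unfolded rule fire whenever $r$ does.

The closest earlier work is \cite{GMT08}, with the preliminary version
\cite{TGM07}, the thesis \cite{Tac08} and the journal version \cite{GMTW15}. Our
comparison of proofs, and all numbered references, concern \cite{GMT08}. Annotated
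rules, the unfolding operation, the safety conditions and the theorems reproved
here are due to those authors. So are the comparison of states up to dead tokens,
the correspondence between one unfolded step and two original ones, and the plan
of making those two steps adjacent. Fr\"uhwirth's later work on repeated recursion
unfolding \cite{Fru20} takes the correctness of unfolding from \cite{GMTW15}. We
know of no proof of the replacement theorem outside this line of work.
Transformations of concurrent constraint programs, which have no multiple heads,
are studied in \cite{EGM01}.

Our tools also have precedents. Semantics of CHR with a single kind of transition
are standard \cite{RBF09}, and Lemma~\ref{lem:commute} is a form, with tokens, of
the familiar monotonicity of CHR \cite{Fru09}. The two cases in the proof of
Theorem~\ref{thm:main} follow the argument by which stubborn sets \cite{Val91} and
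persistent sets \cite{God96} preserve terminal states. The contribution of this
paper is to see that, under the safety conditions, the firings which unfold $r$
play the part of such a set, and to present firing and unfolding so that one
identity serves for both inclusions.

It would be interesting to know whether the finer notions of independence used in
partial-order reduction allow one to replace rules whose bodies interact with
multi-headed rules.

\end{document}
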